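# A Short Geometric Proof of the Evaluation Formulas for Phase-Modulated Atomic Gauges

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Atomic gauges turn structural information about a signal into a convex regularizer. Arrieta and Sing-Long extended them to complex signals by letting the phase of each component of a real atom vary over a centered interval. For non-negative atoms, their main theorem reduces the evaluation of the extended gauge to a concave program in real variables. We give a short proof of this theorem for arbitrary collections of non-negative atoms containing the origin and for phase intervals of any length in $(0,2\pi]$. The proof exhibits one of two explicit optimal points, or an unbounded ray, and needs no parameterization, differentiation or continuity argument. The same two points give the proximal map. Here we find that the published formula lacks one term when an interval is shorter than $\pi$. We give a counterexample and prove the corrected statement.

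**INDEX TERMS** Atomic gauge, convex optimization, phase constraints, proximal map, signal reconstruction.

## I. INTRODUCTION

Many problems in imaging ask for a vector to be recovered from too few linear measurements. If the vector is built from a few elements of a known collection $\mathcal A$ of atoms, a standard remedy is to minimize the gauge of the convex hull of $\mathcal A$ among all vectors that fit the data [2]. In magnetic resonance imaging, however, the signal is complex while the atoms describe only its magnitude. For such problems Arrieta and Sing-Long [1] introduced the modulated collection

$$\mathcal A_\Theta=\{(e^{i\theta_1}a_1,\dots,e^{i\theta_n}a_n):\ \boldsymbol a\in\mathcal A,\ \boldsymbol\theta\in\Theta\},$$

where $\Theta$ is a product of centered intervals. Their central result is that, for non-negative atoms, the complex variables can be eliminated from the problems that define the gauge of $\mathcal A_\Theta$ and its proximal map.

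The elimination requires optimizing over the level sets of the support function of a circular arc. In [1] these sets are first parameterized by the polar angle. Piecewise trigonometric functions of the angle are then differentiated in several regimes, and the borderline cases are treated by continuity [1, Thm. 1, Lemmas 3–5]. We replace this analysis by writing down the optimal point and checking one inequality. For phase intervals of positive length we obtain the following.

1) *Evaluation:* Theorem 1 is the main theorem of [1], namely [1, Thm. 2]. We prove both its level-set identity and its equality of optimal values.

2) *Proximal map:* Theorem 2 contains the companion results [1, Thms. 3 and 4] in corrected form. As printed they can fail when some interval is shorter than $\pi$, as Section VIII shows. Our formula reduces to the printed one whenever the missing term vanishes.

3) *Atoms of arbitrary sign:* Theorem 3 uses the same points to compute the scalar maps that are the subject of [1, Thms. 6 and 8].

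The model, the strategy of partial optimization, the phase shrinkage map and the shape of the level sets are all due to [1], which contains the only earlier proof we know of. Certifying an optimum by a normal vector is a textbook device [3]. Two other works are related. Lu, Liu and Zhou [4, Eq. (6)] describe the convex hull of $\{(re^{i\theta},r):r\ge0,\ |\theta|\le\delta\}$, for $\delta\le\pi/2$, by the inequalities $|x|\le r$ and $\operatorname{Re}x\ge r\cos\delta$. The two slopes in Theorem 1 are the values of $r$ at which these inequalities are tight. Oral and Oktem [5] study proximal maps of regularizers of the magnitude when the phase is unrestricted. Our proofs use no result from [1], [4] or [5].

Sections II and III fix the notation and the problem, and Section IV states the only lemma we need. Section V contains the main results and Section VI treats atoms of arbitrary sign. Section VII covers intervals of length zero, Section VIII gives the counterexamples, and Section IX concludes. The proofs are collected at the end.

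## II. PRELIMINARIES

We use the real inner product $\langle z,w\rangle=\operatorname{Re}(z^*w)$ on $\mathbb C$, and its sum over components on $\mathbb C^n$. Arguments lie in $(-\pi,\pi]$, with $\arg 0=0$. For real $t$ we write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$, and we apply this componentwise to vectors. The indicator $\mathbb I_S$ equals $0$ on $S$ and $+\infty$ elsewhere. We set $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. A sum with a term equal to $-\infty$ is taken to be $-\infty$.

## III. THE MODULATED ATOMIC GAUGE

*Assumption 1:* The set $\mathcal A\subset\mathbb R^n$, which may be infinite, contains the origin. Moreover $\Theta=S_1\times\dots\times S_n$, where $S_k=[-\delta_k,\delta_k]$ and $0<\delta_k\le\pi$.

This assumption is in force everywhere except in Section VII. Let $C$ be the closed convex hull of $\mathcal A_\Theta$, let $\rho(\boldsymbol x)=\inf\{t>0:\boldsymbol x\in tC\}$ be its gauge, and let

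$$C^\circ=\{\boldsymbol z:\langle\boldsymbol z,\boldsymbol w\rangle\le1\ \text{ for all }\boldsymbol w\in\mathcal A_\Theta\}$$

be its polar. As for any closed convex set containing the origin,

$$\rho(\boldsymbol x)=\sup_{\boldsymbol z\in C^\circ}\langle\boldsymbol z,\boldsymbol x\rangle,\qquad \operatorname{prox}_{\mu\rho}(\boldsymbol x)=\boldsymbol x-\mu\operatorname{proj}_{C^\circ}(\boldsymbol x/\mu)\quad(\mu>0),\tag{1}$$

see [3, Thm. 14.5] and [6, Thm. 6.46]. We use (1) only to interpret our optimization problems.

Define

$$\varphi_S(z)=\max_{\theta\in S}\langle e^{i\theta},z\rangle,\qquad \Phi(\boldsymbol z)=(\varphi_{S_1}(z_1),\dots,\varphi_{S_n}(z_n)).$$

The phases vary independently, so the largest inner product of $\boldsymbol z$ with a modulation of $\boldsymbol a$ is $\sum_k\varphi_{S_k}(a_kz_k)$. Hence

$$C^\circ=\{\boldsymbol z:\langle\boldsymbol a_+,\Phi(\boldsymbol z)\rangle+\langle\boldsymbol a_-,\Phi(-\boldsymbol z)\rangle\le1\ \text{ for all }\boldsymbol a\in\mathcal A\}.\tag{2}$$

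## IV. PHASE SHRINKAGE AND LEVEL SETS

Fix one interval $S=[-\delta,\delta]$ and write

$$c=\cos\delta,\qquad s=\sin\delta,\qquad \varphi=\varphi_S,\qquad L_\phi=\{z\in\mathbb C:\varphi(z)=\phi\}.$$

As a maximum of inner products with unit vectors, $\varphi$ is convex and 1-Lipschitz. It is also invariant under conjugation. If $c\le0$, then $\pm\pi/2\in S$, so $\varphi\ge0$. We call $\phi$ *admissible* if $c>0$ or $\phi\ge0$. For all other $\phi$ the set $L_\phi$ is empty.

Given $x\in\mathbb C$, let $u=e^{i\theta}$, where $\theta$ is the point of $S$ nearest to $\arg x$. The cosine decreases with angular distance, so this $\theta$ attains the maximum defining $\varphi(x)$. Therefore

$$x=u\,(\varphi(x)+ib)\quad\text{for some }b\in\mathbb R.\tag{3}$$

The number $\varphi(x)+ib$ is the phase soft-thresholding $H_S(x)$ of [1]. If $\arg x\in S$, then $b=0$ and $x=|x|u$. If $\arg x\in(\delta,\pi]$, then $b>0$ and $u=e^{i\delta}$.

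Finally, let $N$ be the convex cone generated by $e^{i\delta}$ and $e^{-i\delta}$. It contains every $y$ with $\arg y\in S$ when $c>0$, and every $y$ with $\arg y\notin S$ when $c<0$.

**Lemma 1:**

- *(a) If $\phi\ge0$ and $\theta\in S$, then $\phi e^{i\theta}\in L_\phi$.*
- *(b) If $t>0$ and $s\phi+ct\ge0$, then $e^{i\delta}(\phi+it)\in L_\phi$.*
- *(c) If $c\ne0$ and $c\phi\le0$, then the point $\phi/c$ lies in $L_\phi$ and maximizes $\langle\cdot,y\rangle$ over $L_\phi$ for every $y\in N$.*

These points lie on the circular part of $L_\phi$, on a straight edge, and at the corner, respectively.

## V. ATOMS IN THE POSITIVE ORTHANT

For non-negative atoms, (2) becomes

$$C^\circ=\{\boldsymbol z:\Phi(\boldsymbol z)\in P\},\qquad P=\{\boldsymbol\phi\in\mathbb R^n:\langle\boldsymbol a,\boldsymbol\phi\rangle\le1\ \text{ for all }\boldsymbol a\in\mathcal A\}.\tag{4}$$

### A. EVALUATION

**Definition 1:** Let $\omega=\cos(\arg x)/c$ when $c\neq0$. For admissible $\phi$ set

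$$h_{S,x}(\phi)=\begin{cases}|x|\max\{\phi,\omega\phi\}&c<0,\\ |x|\phi+\mathbb I_S(\arg x)&c=0,\\ |x|\min\{\phi,\omega\phi\}+\mathbb I_S(\arg x)&c>0,\end{cases}$$

and set $h_{S,x}(\phi)=-\infty$ for all other $\phi$.

This is the concave function $h^+_{S,x}$ of [1, Def. 2].

**Theorem 1:** *Let the atoms be non-negative. For all $\boldsymbol x\in\mathbb C^n$ and $\boldsymbol\phi\in\mathbb R^n$,*

$$\sup\{\langle\boldsymbol z,\boldsymbol x\rangle:\Phi(\boldsymbol z)=\boldsymbol\phi\}=\sum_{k=1}^n h_{S_k,x_k}(\phi_k).\tag{5}$$

*Consequently,*

$$\rho(\boldsymbol x)=\sup\{\langle\boldsymbol z,\boldsymbol x\rangle:\Phi(\boldsymbol z)\in P\}=\sup_{\boldsymbol\phi\in P}\ \sum_{k=1}^n h_{S_k,x_k}(\phi_k).\tag{6}$$

### B. PROXIMAL OPERATOR

**Definition 2:** With $u,b$ as in (3), put $\ell(\phi)=s\phi+c|b|$. For admissible $\phi$ set

$$p_{S,x}(\phi)=\begin{cases}u(\phi+ib)&\ell(\phi)\ge0,\\ \phi/c&\ell(\phi)<0,\end{cases}$$

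$$q_{S,x}(\phi)=(\phi-\varphi(x))^2+c^{-2}\,\ell(\phi)_-^2+\kappa\,\phi_-.\tag{7}$$

Here $\kappa=2(\operatorname{Re}x/c-|x|)_+$ if $c>0$, and $\kappa=0$ otherwise. If $c=0$, then $\ell(\phi)=\phi\ge0$, and the middle term of (7) is omitted. For all other $\phi$ set $q_{S,x}(\phi)=+\infty$.

**Theorem 2:** *Let the atoms be non-negative. For all $\boldsymbol x\in\mathbb C^n$ and $\boldsymbol\phi\in\mathbb R^n$,*

$$\inf\{\|\boldsymbol z-\boldsymbol x\|_2^2:\Phi(\boldsymbol z)=\boldsymbol\phi\}=\sum_{k=1}^n q_{S_k,x_k}(\phi_k).\tag{8}$$

*The right-hand side has a unique minimizer $\boldsymbol\phi^\star$ on $P$. Its minimum is the squared distance from $\boldsymbol x$ to $C^\circ$, and $\operatorname{proj}_{C^\circ}(\boldsymbol x)$ has components $z_k^\star=p_{S_k,x_k}(\phi_k^\star)$.*

The function $q^+_{S,x}$ of [1, Def. 3] is (7) without its last term. We have $\kappa>0$ exactly when $|S|<\pi$, $x\ne0$ and $|\arg x|<\delta$. If no component is of this kind, Theorem 2 is [1, Thms. 3 and 4]. Otherwise the printed identity fails whenever such a component has $\phi_k<0$ and the remaining levels are admissible. When $\kappa>0$, the correct function is still strongly convex, but it has a kink at $0$.

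The minimizer is written in polar form in [1, Thm. 4]. To compare, let $\operatorname{Im}x\ge0$, let $\phi\neq0$ be admissible, and read $\operatorname{sign}0$ as $1$. The angle $\alpha_{S,x}(\phi)$ of [1] is $\arg x$ when $b=0<\phi$. Otherwise it is $\min\{\pi,\delta+\arg(\phi+ib)\}$. In both cases this is the argument of $p_{S,x}(\phi)$, so the two descriptions give the same point.

## VI. ATOMS IN GENERIC POSITIONS

Let $K_S=\{(z,t):\varphi_S(z)\le t\}$. Since $\boldsymbol a_\pm$ are non-negative, (2) shows that $\boldsymbol z\in C^\circ$ if and only if there are $\boldsymbol\phi^\pm\in\mathbb R^n$ with

$$(\pm z_k,\phi_k^\pm)\in K_{S_k}\ \text{ for all }k,\qquad \langle\boldsymbol a_+,\boldsymbol\phi^+\rangle+\langle\boldsymbol a_-,\boldsymbol\phi^-\rangle\le1\ \text{ for all }\boldsymbol a\in\mathcal A.$$

Both problems in (1) can therefore be solved over this convex set. This is the content of [1, Thms. 5 and 7], and the argument is theirs. The splitting methods proposed there also need the following scalar map.

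**Theorem 3:** *Let $\nu>0$ and $(x,t_0)\in\mathbb C\times\mathbb R$ with $\varphi(x)>t_0$. The minimizer of $|z-x|^2+\nu(t-t_0)^2$ over $K_S$ is $(p_{S,x}(t^\star),t^\star)$, where $t^\star$ is whichever of*

$$0,\qquad\frac{\varphi(x)+\nu t_0}{1+\nu},\qquad\frac{c\operatorname{Re}x+\nu c^2t_0}{1+\nu c^2}\tag{9}$$

*gives the least value of $F(t)=q_{S,x}(t)+\nu(t-t_0)^2$.*

If $\varphi(x)\le t_0$, the minimizer is $(x,t_0)$ itself. Taking $\nu=1$ gives the projection onto $K_S$, which is the subject of [1, Thm. 6]. The subject of [1, Thm. 8] is the proximal map of $\mu|z-x|^2+\mathbb I_{K_S}(z,t)$ at $(z_0,t_0)$. Completing the square shows that it is obtained by taking $\nu=1/(1+2\mu)$ and replacing $x$ by $(2\mu x+z_0)/(1+2\mu)$.

## VII. EXTENSION TO INTERVALS OF LENGTH ZERO

If $S=\{0\}$, then $\varphi(z)=\operatorname{Re}z$ and $L_\phi$ is a vertical line. Its nearest point to $x$ is $\phi+i\operatorname{Im}x=p_{S,x}(\phi)$, at squared distance $q_{S,x}(\phi)$. Hence Theorem 2 remains true.

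The supremum of $\langle\cdot,x\rangle$ over $L_\phi$ is $x\phi$ for real $x$ and $+\infty$ otherwise. This equals $h_{S,x}(\phi)$ unless $x$ is a negative real number. Thus (5) can fail only if some $k$ has $S_k=\{0\}$ and $x_k<0$. Even then (6) holds, because both suprema are $+\infty$. For the first, let $z_k\to-\infty$ with the other components zero. For the second, take $\boldsymbol\phi=\boldsymbol 0$.

## VIII. NUMERICAL EXAMPLES

In both examples $\delta=\pi/3$, and all values are exact.

### A. THE MISSING TERM

Let $n=2$, $\mathcal A=\{(0,0),(1,1)\}$ and $\boldsymbol x=(3,1)$. Averaging over the two endpoints of $S$ gives $\varphi(z)\ge\frac12\operatorname{Re}z$, so $C^\circ$ lies in the half-space

$$\operatorname{Re}z_1+\tfrac12\operatorname{Re}z_2\le1.$$

The point of this half-space nearest to $\boldsymbol x$ is $(1,0)$, and it belongs to $C^\circ$. It is therefore the projection of $\boldsymbol x$, at squared distance $5$.

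The program in [1, Thm. 3] minimizes

$$(\phi_1-3)^2+3(\phi_1)_-^2+(\phi_2-1)^2+3(\phi_2)_-^2\quad\text{subject to}\quad\phi_1+\phi_2\le1.$$

Its minimizer is $(6/5,-1/5)$, with value $24/5\neq5$. Then [1, Thm. 4] returns $z_1=6/5\ne1$. Adding the last term of (7) restores the minimizer $(1,0)$ and the value $5$.

### B. PROJECTION ONTO THE CONE

Let $(x,t_0)=(1,-3/2)$ and $\nu=1$. The candidates (9) are $0$, $-1/4$ and $1/10$, at which $F$ equals $13/4$, $61/16$ and $337/100$. The projection onto $K_S$ is thus the origin. The formula printed in [1, Thm. 6] gives $t=-1/4$, so Theorem 3 also corrects that statement.

## IX. CONCLUSION

For non-negative atoms and centered phase intervals, the gauge and its proximal map are governed by two points in each component. One keeps the phase $u$ that is optimal for $x$ and adjusts the level. The other is the corner $\phi/\cos\delta$. Checking these points directly proves the main theorem of [1] and yields the corrected proximal formula.

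## PROOFS

### A. PROOF OF LEMMA 1

(a) This is immediate from the definition of $\varphi$.

(b) The point $z=e^{i\delta}(\phi+it)$ satisfies $\operatorname{Im}z=s\phi+ct\ge0$ and $\operatorname{Im}(e^{-i\delta}z)=t>0$. Hence $\arg z\in(\delta,\pi]$, and $\varphi(z)=\langle e^{i\delta},z\rangle=\phi$.

(c) Since $\phi/c\le0$, the maximum of $(\phi/c)\cos\theta$ over $S$ is attained at $\theta=\pm\delta$ and equals $\phi$. So $\phi/c\in L_\phi$, and every $z\in L_\phi$ satisfies

$$\langle z,e^{\pm i\delta}\rangle\le\phi=\langle\phi/c,e^{\pm i\delta}\rangle.$$

Taking non-negative combinations of these two inequalities proves the claim. ∎

### B. PROOF OF THEOREM 1

Both the objective and the constraint in (5) separate over components. It therefore suffices to show that $M=\sup_{z\in L_\phi}\langle z,x\rangle$ equals $h_{S,x}(\phi)$. If $\phi$ is not admissible, both are $-\infty$. Let $\phi$ be admissible and, by conjugation, let $\operatorname{Im}x\ge0$.

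*Case $\arg x\in S$ and $\phi\ge0$:* On $L_\phi$ we have $\langle z,x\rangle=|x|\langle z,u\rangle\le|x|\phi$. By Lemma 1(a), equality holds at $z=\phi u$. So $M=|x|\phi$.

*Case $\arg x\notin S$ and $c\ge0$:* By Lemma 1(b), $z=e^{i\delta}(\phi+it)$ lies in $L_\phi$ for all large $t$. By (3), $\langle z,x\rangle=\phi\,\varphi(x)+tb$ with $b>0$. So $M=+\infty$.

*Remaining case:* Either $\arg x\in S$ and $\phi<0<c$, or $\arg x\notin S$ and $c<0\le\phi$. In both situations $x\in N$ and $c\phi\le0$. Lemma 1(c) gives $M=\langle\phi/c,x\rangle=|x|\omega\phi$.

For $c\ne0$, the number $c(\omega-1)=\cos(\arg x)-\cos\delta$ is non-negative exactly when $\arg x\in S$. So in each case the value found is the one selected by Definition 1. This proves (5). Taking the supremum over $\boldsymbol\phi\in P$ and using (1) and (4) gives (6). ∎

### C. PROOF OF THEOREM 2

We first show that, for admissible $\phi$, the point $p=p_{S,x}(\phi)$ is a nearest point to $x$ in $L_\phi$, and that $|p-x|^2=q_{S,x}(\phi)$. By conjugation let $\operatorname{Im}x\ge0$, so that $b\ge0$. Note that $\kappa=0$ when $b>0$.

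*Case $\ell(\phi)\ge0$:* If $b=0$, then $\phi\ge0$, by admissibility when $c\le0$ and because $s>0$ when $c>0$. So $p\in L_\phi$, by Lemma 1(a) if $b=0$ and by Lemma 1(b) if $b>0$. Since $\varphi$ is 1-Lipschitz, every $z\in L_\phi$ satisfies

$$|z-x|\ge|\phi-\varphi(x)|=|p-x|.$$

The last two terms of (7) vanish, so $|p-x|^2=q_{S,x}(\phi)$.

*Case $\ell(\phi)<0$:* Here either $\phi<0<c$ or $c<0\le\phi$, so Lemma 1(c) applies to $p=\phi/c$. We check that $y=x-p$ lies in $N$.

If $b=0$, then $\phi<0<c$, and both $x$ and $-p>0$ lie in $N$. Moreover

$$|y|^2=(\phi-|x|)^2+s^2\phi^2/c^2-2\phi\,(\operatorname{Re}x/c-|x|)=q_{S,x}(\phi).$$

If $b>0$, then (3) gives

$$e^{-i\delta}y=(\varphi(x)-\phi)+i\,\ell(\phi)/c,$$

so again $|y|^2=q_{S,x}(\phi)$. As $\operatorname{Im}y\ge0$, the sign of $\ell(\phi)/c$ places $\arg y$ in $[0,\delta)$ when $c>0$ and in $(\delta,\pi]$ when $c<0$. Hence $y\in N$.

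Lemma 1(c) now gives, for every $z\in L_\phi$,

$$|z-x|^2=|z-p|^2-2\langle z-p,y\rangle+|y|^2\ge|p-x|^2.$$

This settles the scalar problem, and summing over components proves (8). By (7), the function $G(\boldsymbol\phi)=\sum_kq_{S_k,x_k}(\phi_k)$ is lower semicontinuous, strongly convex, and finite at $\boldsymbol 0\in P$. It therefore has a unique minimizer $\boldsymbol\phi^\star$ on the closed convex set $P$. Since $\Phi(\boldsymbol z^\star)=\boldsymbol\phi^\star$, we have $\boldsymbol z^\star\in C^\circ$. Every $\boldsymbol z\in C^\circ$ satisfies

$$\|\boldsymbol z-\boldsymbol x\|_2^2\ge G(\Phi(\boldsymbol z))\ge G(\boldsymbol\phi^\star)=\|\boldsymbol z^\star-\boldsymbol x\|_2^2.$$

Thus $\boldsymbol z^\star$ is the unique projection of $\boldsymbol x$ onto $C^\circ$. ∎

### D. PROOF OF THEOREM 3

Since $(x,t_0)\notin K_S$, the unique minimizer lies on the boundary $\{t=\varphi(z)\}$. By the scalar statement just proved, it is $(p_{S,x}(t^\star),t^\star)$, where $t^\star$ is the unique minimizer of $F$.

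Suppose $t^\star\ne0$. By (7), $F$ is differentiable at $t^\star$, so $F'(t^\star)=0$. Since $\ell$ is continuous and non-decreasing, $q_{S,x}(t)$ agrees on some interval $[t^\star,t^\star+\varepsilon)$ with one of the quadratics $(t-\varphi(x))^2$ and $|x-t/c|^2$. Solving $F'(t^\star)=0$ for each gives the second and third numbers in (9). ∎
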